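# Off-Policy Temporal-Differential Learning at Any Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long an unknown controlled Markov process must be observed in order to learn a nearly optimal policy off-policy with general function approximation. Let $\gamma$ be the discount rate, $\Delta t$ the sampling period, $C$ the coverage constant of the data, and $d$ the logarithm of the size of the function classes. Under the standard realizability and completeness assumptions, the minimax observation time for accuracy $\epsilon$ is of order
$$
\frac{C\,d}{\gamma\,\epsilon^{2}}\,\min\Big\{C,\ \frac1{\gamma\Delta t}\Big\}.
$$
This time stays bounded as $\Delta t\to0$, and the bound involves no smoothness, ellipticity, jump intensity or mixing time. The upper bound comes from integrating the temporal-differential error against sign functions. The lower bound shows that the square of $C$ is unavoidable. We also determine the minimax rates for independent transitions and for learners that model conditional variances.

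## 1 Introduction

A reinforcement learning (RL) agent in a physical environment measures the state and revises its action once every $\Delta t$ units of time. Faster sampling permits better control. It also pushes the one-step discount factor $e^{-\gamma\Delta t}$ towards one, so that the effective horizon $H\approx1/(\gamma\Delta t)$ diverges.

Bian and Jiang (2020) responded to this difficulty by replacing the temporal difference with a *temporal-differential* error. Their aim was one learning framework for ordinary differential equations, stochastic differential equations and other Markov models. Their analysis concerns on-policy prediction, and they left off-policy learning open.

In the off-policy problem, the agent must find a good policy from data produced by some other behavior. The classical theory assumes that the data cover the distributions reached by all policies, and that the function classes can represent Bellman backups. It applies to arbitrary Markov environments, but its best bound requires an observation time proportional to $H$. The recent guarantees that survive the limit $\Delta t\to0$ rely on the structure of diffusions. This leaves open whether off-policy learning at arbitrarily high frequency is possible in general, and at what cost.

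This paper answers both questions. We measure data in *windows* of duration about $1/\gamma$. Up to absolute constants, the number of windows needed for accuracy $\epsilon$ is as follows.

| Data | What the classes represent | Minimax number of windows |
|---|---|---|
| independent transitions, $H$ per window | Bellman backups | $C\,H\,d/\epsilon^2$ |
| trajectories | Bellman backups | $C\min\{C,H\}\,d/\epsilon^2$ |
| trajectories | backups and their variances | $C\,d/\epsilon^2$ |

The upper bound in the first row is due to Xie and Jiang (2020). The other five bounds are proved here, and the second row is the main result. Faster sampling makes learning harder until $H$ reaches $C$. Beyond that point it costs nothing, not even a logarithm.

Three ideas give this result.

- The optimal value is a bounded supermartingale, up to discounting, under *every* behavior. Its fluctuation in a window is therefore bounded however finely the window is sampled. Tests with sign functions turn this fact into an $L^1$ bound on the Bellman residual.
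- Coverage concerns expected numbers of visits, which could come from very rare trajectories. An argument from potential theory shows that covering all policies excludes this possibility.
- For the lower bound, quiet states are hidden among noisy states that have the same Bellman backups.

## 2 Related Works

The degeneration of Q-learning under fast sampling was identified by Baird (1994) and revisited by Tallec et al. (2019). Jia and Zhou (2022, 2023) characterize value and advantage functions by orthogonality to test processes. Among recent guarantees, Mou (2026) proves off-policy oracle inequalities for uniformly elliptic diffusions with controlled drift. Zhu (2026) and Yao et al. (2026) also study off-policy learning of continuous-time systems from sampled data, exploiting differential structure. Blanchet et al. (2026) obtain regret bounds for discretized diffusions that are uniform in the decision frequency. Our results make no assumption on the form of the generator.

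Coverage and completeness go back to Munos and Szepesvári (2008) and Antos et al. (2008). Chen and Jiang (2019) and Xie and Jiang (2020) sharpened the resulting bounds. Completeness cannot simply be dropped (Foster et al., 2022), even for trajectory data in the evaluation problem (Jia, Rakhlin et al., 2024).

Jiang and Agarwal (2018) asked whether a long horizon is in itself an obstacle to learning. Bounds with at most logarithmic dependence on the horizon are known for tabular models (Ren et al., 2021; Zhang et al., 2022), for linear Markov decision processes (Zhang et al., 2024), and for learners that know a class containing the transition kernel (Wang et al., 2025). To our knowledge, no such bound was known under the general value-based assumptions used here, and neither was the minimax rate.

Several tools are borrowed.

- The minimax form of our first algorithm appears, with importance weights, in Xie and Jiang (2020). See also Zanette and Wainwright (2022). Sign tests are classical in density estimation (Yatracos, 1985).
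- Our variance estimate is a pathwise relative of the law of total variance used by Azar et al. (2013).
- The logarithmic statistic in our second algorithm is the betting statistic of Waudby-Smith and Ramdas (2024), which Li and Jun (2025) use as a regression loss. The role of unknown variances in bandits is studied by Jia, Qian et al. (2024).
- The coverage argument uses a controlled version of the equilibrium potential of a Markov chain (Kemeny et al., 1976).
- Hiding latent states behind a random partition follows Foster et al. (2022).

## 3 Problem Formulation

The state space $X$ is a standard Borel space and the action set $A$ is finite. All functions are Borel, and $|\mathcal Q|$ is the cardinality of a set $\mathcal Q$. For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$. We use the conventions $\operatorname{sgn}0=0$ and $0/0=0$.

While an action $a$ is held, the state evolves as a time-homogeneous Markov process with semigroup $P_t^a$ and earns a running reward $r(x,a)\in[0,1]$. Both $P_t^a$ and $r$ are unknown. Actions are revised at the multiples of an arbitrary period $\Delta t>0$. Put
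$$
\beta=e^{-\gamma\Delta t},\qquad h=1-\beta,\qquad H=1/h .
$$
One period started from $z=(x,a)$ yields a next state $x'$ and a reward
$$
R=\gamma\int_0^{\Delta t}e^{-\gamma s}r\,ds\in[0,h].
$$
We write $Pf(z)=\mathbb E[f(x')\mid z]$.

A policy is a map $\pi:X\to A$. Fix an initial law $\nu$, and let $t=0,1,\dots$ count periods. The value and the occupancy measure of $\pi$ are
$$
J(\pi)=\mathbb E^\pi\sum_{t\ge0}\beta^tR_t\in[0,1],\qquad
d^\pi=h\sum_{t\ge0}\beta^t\,\mathbb P^\pi(z_t\in\cdot).
$$
The task is to make $J^*-J(\pi)$ small, where $J^*=\max_\pi J(\pi)$.

A *candidate* is a bounded function $Q$ on $X\times A$ such that $V_Q=\max_aQ(\cdot,a)$ takes values in $[0,1]$. Its greedy policy is $\pi_Q$. Its backup, residual and conditional variance are
$$
BQ(z)=\mathbb E[R+\beta V_Q(x')\mid z],\qquad g_Q=BQ-Q,\qquad v_Q(z)=\operatorname{Var}[R+\beta V_Q(x')\mid z].
$$
The optimal action-value function $Q^*$ is the candidate whose residual vanishes.

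The data are $n=Km$ transitions $(z_i,R_i,x_i')$, grouped into $K$ windows of $m=\lceil H\rceil$ consecutive periods. Given $z_i$ and the whole past, $(R_i,x_i')$ has the one-period law from $z_i$. Inside a window, $x_{i+1}=x_i'$.

Nothing else is required of the data. The actions and the first state of each window may depend on the past in any way. The windows can therefore be independent episodes or pieces of a single trajectory. If $\gamma\Delta t\le1$, the total observation time is of order $K/\gamma$.

Let $\mathcal I_k$ be the information available at the end of window $k$, and define the probability measure
$$
\mu=\frac1n\sum_{k=1}^K\ \sum_{i\text{ in window }k}\mathbb P(z_i\in\cdot\mid\mathcal I_{k-1}).
$$

**Assumption 1 (Coverage).** $d^\pi\le C\mu$ for every policy $\pi$.

For independent, identically distributed episodes, this is the usual concentrability condition. In general $\mu$ is random, and our upper bounds hold on the event that Assumption 1 is satisfied. No stationarity or mixing condition is imposed. Note that $C\ge1$ and $1\le hm\le2$.

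## 4 Value Approximation from Covering Data

We first relate the quality of a candidate to its residual on the observed data. Let $\tau$ be independent of the environment, with $\mathbb P(\tau>t)=\beta^t$. For a function $u\ge0$, define
$$
\Phi(u)=\sup_\pi\ \mathbb E^\pi\min\Big\{1,\sum_{t<\tau}u(z_t)\Big\}.
$$

**Theorem 1.**

(i) *Every candidate $Q$ satisfies*
$$
J^*-J(\pi_Q)\le4\,\Phi(|g_Q|),\qquad |J^*-\nu(V_Q)|\le2\,\Phi(|g_Q|).
$$

(ii) *Fix $u:X\times A\to[0,1]$ and $\ell>0$. Under Assumption 1, with probability at least $1-e^{-\ell}$,*
$$
\Phi(u)\le\frac{11\,C}{K}\Big(\sum_{i=1}^nu(z_i)+\ell\Big).
$$

The proof is in Appendix B.1.

The sum of $u$ over one window can be as large as $m$. A direct concentration argument would therefore give $H\ell$ in place of $\ell$ in part (ii). To see why this loss does not occur, suppose that the behavior covers a set by entering it very rarely and then staying for a long time. A policy that enters the set more often could also stay there. Its occupancy would then exceed what Assumption 1 allows. The proof extends this observation from sets to arbitrary functions.

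## 5 Model-free Off-Policy Learning

The residual $g_Q$ depends on the unknown environment. What the agent observes is
$$
\delta_i(Q)=R_i+\beta V_Q(x_i')-Q(z_i),
$$
whose conditional mean is $g_Q(z_i)$. For a weight $w:X\times A\to[-1,1]$, let
$$
S(Q,w)=\sum_{i=1}^nw(z_i)\,\delta_i(Q).
$$
Write $Q=V+\Delta t\,q$, where $V=V_Q$ and $q$ is the advantage rate. Then $S(Q,w)$ is the sampled form of
$$
\int w\,\big(dV+(\gamma r-\gamma V-q)\,dt\big),
$$
the integral of $w$ against the off-policy temporal-differential error.

### 5.1 Sign-tested temporal-differential learning

> **Algorithm 1.** Choose a finite class $\mathcal Q$ of candidates and a finite class $\mathcal W$ of weights. Compute
> $$\hat Q\in\arg\min_{Q\in\mathcal Q}\ \max_{w\in\mathcal W}S(Q,w)$$
> and return $\hat\pi=\pi_{\hat Q}$.

The weights only need to predict the *sign* of each residual. Accordingly, the two approximation errors are
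$$
\varepsilon_{\mathcal Q}=\min_{Q\in\mathcal Q}\frac1K\sum_i|g_Q(z_i)|,\qquad
\varepsilon_{\mathcal W}=\max_{Q\in\mathcal Q}\min_{w\in\mathcal W}\frac1K\sum_i\big(|g_Q|-w\,g_Q\big)(z_i).
$$

**Theorem 2.** *Let $0<\alpha<1$ and $\ell=\log(3|\mathcal Q||\mathcal W|/\alpha)$. Under Assumption 1, with probability at least $1-\alpha$, the output of Algorithm 1 satisfies*
$$
J^*-J(\hat\pi)\le2000\,C\Big(\sqrt{\ell/K}+\varepsilon_{\mathcal Q}+\varepsilon_{\mathcal W}\Big).
$$

The proof is in Appendix B.2.

The statistical term does not involve $\Delta t$ or any constant of the generator. The approximation terms also have the right scale in the continuous limit.

To see this, take $Q=V+\Delta t\,q$ for a fixed finite list of bounded pairs $(V,q)$ with $0\le V\le1$ and $\max_aq=0$. Suppose that, as $t\to0$, the quotient $(P_t^aV-V)/t$ converges uniformly to a bounded function $\mathcal A^aV$, and that $P_t^ar(\cdot,a)$ converges uniformly to $r(\cdot,a)$. Then, uniformly in $z$,
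$$
g_Q=\Delta t\,e+o(\Delta t),\qquad e=\mathcal A^aV-\gamma V+\gamma r-q .
$$
Suppose also that one pair solves the Hamilton–Jacobi–Bellman equation $e=0$, and that $\mathcal W$ contains all the functions $\operatorname{sgn}e$. Since $m\Delta t\to1/\gamma$, both approximation errors tend to zero. The same finite classes thus serve at every sufficiently high frequency.

### 5.2 Attaining the minimax rate

The classical assumptions use a finite class $\mathcal G$ of possible backups. We also allow a finite class $\mathcal V$ of possible variances. In this subsection, all members of $\mathcal Q$, $\mathcal G$ and $\mathcal V$ take values in $[0,1]$, and $\mathcal V$ contains the constant $1$.

**Assumption 2 (Realizability and completeness).** $Q^*\in\mathcal Q$, and $BQ\in\mathcal G$ for all $Q\in\mathcal Q$.

**Assumption 3 (Variance model).** $v_Q\in\mathcal V$ for all $Q\in\mathcal Q$.

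Assumption 2 is the one used by Chen and Jiang (2019). The choice $\mathcal G=\mathcal Q$ gives Bellman completeness. Assumption 3 is optional, and a learner who knows nothing about variances takes $\mathcal V=\{1\}$.

> **Algorithm 2.** For each $Q\in\mathcal Q$, form
> $$\mathcal W_Q=\Big\{\frac{G-Q}{4(v+|G-Q|)}:\ G\in\mathcal G,\ v\in\mathcal V\Big\},$$
> $$L(Q)=\max_{w\in\mathcal W_Q}\ \max\Big\{\frac{S(Q,\operatorname{sgn}w)^2}{K},\ \sum_i\log\big(1+w(z_i)\delta_i(Q)\big)\Big\}.$$
> Return the greedy policy $\hat\pi$ of a minimizer $\hat Q$ of $L$.

**Theorem 3.** *Let $0<\alpha<1$ and $\ell=\log(8|\mathcal Q||\mathcal G||\mathcal V|/\alpha)$. Under Assumptions 1 and 2, with probability at least $1-\alpha$, the output of Algorithm 2 satisfies*
$$
J^*-J(\hat\pi)\le2000\sqrt{\frac{C\min\{C,H\}\,\ell}{K}} .
$$
*If Assumption 3 also holds, then $\min\{C,H\}$ can be replaced by $1$.*

The proof is in Appendix B.3.

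Algorithm 2 has no tuning parameter. It does not need to know $C$ or $\alpha$, or whether Assumption 3 holds. Integrating over $\alpha$ therefore gives bounds of the same order in expectation.

A comparison with least squares explains the role of the signs. A residual of size $h$ at every step can cost a constant amount of value, yet it adds only about $h$ to the squared loss of a window. A harmless residual of size $\sqrt h$ at one noisy transition adds just as much, and its noise can mask the harmful one. The sign test counts each residual in proportion to its absolute size, which is how residuals affect the value.

## 6 Lower Bounds

Below, a learner is any possibly randomized map from the data to a policy. It may know the function classes, the rewards and the rule that generates the data.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $C\ge512$ and $H\ge8$, and let $d$ and $K$ be positive integers. In each case below, there are classes with $|\mathcal Q|\le2^d$ and $|\mathcal G|\le4^d$, and a family of two-action environments satisfying Assumptions 1 and 2, such that every learner has*
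$$
\mathbb E\big[J^*-J(\hat\pi)\big]\ge c\min\Big\{1,\sqrt{\frac{C\,\Gamma\,d}{K}}\Big\}
$$
*in some environment of the family.*

(a) *The data are $K$ independent, identically distributed windows, and $\Gamma=\min\{C,H\}$.*

(b) *The data are as in (a), Assumption 3 holds with $|\mathcal V|\le4^d+1$, and $\Gamma=1$.*

(c) *The data are $Km$ independent transitions with $z_i$ drawn from a fixed law $\mu$, and $\Gamma=H$.*

The proof is in Appendix B.4.

Parts (a) and (b) match Theorem 3 in all parameters simultaneously. The factor $\min\{C,H\}$ is therefore exactly the price of modeling conditional means without modeling variances.

Part (c) matches the bound of Xie and Jiang (2020). The law $\mu$ used there is not the occupancy of any behavior. A guarantee that is uniform in $\Delta t$ must thus use the way the data were produced, and not only their coverage.

In the customary discrete-time units, rewards lie in $[0,1]$ and values lie in $[0,H]$. Theorem 3 and part (a) then say that the minimax number of transitions for a sufficiently small relative accuracy $\epsilon/H$ is of order
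$$
C\min\{C,H\}\,H^3d/\epsilon^2 .
$$
This interpolates between the exponent $3$ familiar from tabular problems and the exponent $4$ of the existing bounds with general function approximation.

## 7 Conclusions

Under coverage and completeness, off-policy learning is possible at every sampling rate in an arbitrary Markov environment. We have identified its cost up to absolute constants. In the high-frequency limit, the cost is quadratic in the coverage constant, and it becomes linear when variances are modeled.

Several questions remain. Our guarantees are statistical, and we do not claim that the two minimax problems can be solved efficiently. Infinite classes can be treated through finite nets in Theorem 2, but without regularity the required mesh, and hence $\log|\mathcal Q|$, may depend on $\Delta t$. Finally, the sign test uses the supermartingale property of the optimal value. We do not know whether the value of an arbitrary suboptimal policy can be estimated at a rate independent of $\Delta t$ without a variance model.

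## Appendix A. Review of Standard Facts

**Dynamic programming.** For a bounded reward $\psi$, the equation $W=\max_a(\psi+\beta PW)$ has a unique bounded solution. Its greedy policy $\pi$ is optimal, and $\nu(W)=H\,d^\pi(\psi)$. Since $A$ is finite, all these objects are Borel.

**Exponential inequality.** Let $X_1,\dots,X_N$ be adapted to a filtration, with $\mathbb E[e^{X_i}\mid\text{past}]\le1$. Markov's inequality gives
$$
\mathbb P\Big(\sum_iX_i>\ell\Big)\le e^{-\ell}.\tag{1}
$$

**Divergences.** We use the chain rule for the Kullback–Leibler divergence, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The two error probabilities of any test between two laws sum to at least $1-\mathrm{TV}$.

**Embedding.** Every countable Markov decision process with deterministic rewards in $[0,h]$ is the sampled version of a continuous-time environment. Add a periodic clock to the state, let jumps occur when the clock completes a period, and take the one-step reward divided by $h$ as the running reward.

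## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1

**Part (i).** Write $V=V_Q$ and $g=g_Q$. Fix a policy $\pi$ with state-value function $V^\pi$. Let $\sigma$ be the first $t$ at which $\sum_{s\le t}|g(z_s)|\ge1$, and let $\rho=\min\{\sigma,\tau\}$. On the event $\{t<\tau\}$,
$$
\mathbb E\big[R_t+V(x_{t+1})1_{t+1<\tau}\mid\text{past},z_t\big]=Q(z_t)+g(z_t).
$$
We sum this identity over $t<\rho$ and compare it with
$$
J(\pi)=\mathbb E^\pi\Big[\sum_{t<\rho}R_t+V^\pi(x_\sigma)1_{\sigma<\tau}\Big].
$$
This gives
$$
J(\pi)-\nu(V)=\mathbb E^\pi\sum_{t<\rho}\big(Q(z_t)-V(x_t)\big)+\mathbb E^\pi\Big[\sum_{t<\rho}g(z_t)+(V^\pi-V)(x_\sigma)1_{\sigma<\tau}\Big].
$$
Both $\sum_{t<\rho}|g(z_t)|$ and $1_{\sigma<\tau}$ are at most $\min\{1,\sum_{t<\tau}|g(z_t)|\}$. The second expectation is therefore at most $2\Phi(|g|)$ in absolute value. The first expectation is nonpositive, and it vanishes for $\p=\pi_Q$. Hence
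$$
\nu(V)-2\Phi(|g|)\le J(\pi_Q)\le J^*\le\nu(V)+2\Phi(|g|),
$$
which implies both claims.

**Part (ii).** Put $c_0=1-e^{-1}$. Let $W:X\to[0,1]$ be the fixed point of the $\beta$-contraction
$$
W\mapsto\max_a\big[u+(1-u)\beta PW\big].
$$
Iterating the fixed-point equation along any policy gives
$$
\nu(W)\ge\mathbb E^\pi\Big[1-\prod_{t<\tau}(1-u(z_t))\Big]\ge c_0\,\mathbb E^\pi\min\Big\{1,\sum_{t<\tau}u(z_t)\Big\}.
$$

Define the auxiliary reward $\psi=u\,(1-\beta PW)$. It satisfies $0\le\psi\le u$ and $W=\max_a(\psi+\beta PW)$. Thus $W$ is the optimal value for the reward $\psi$. Applying Assumption 1 to the corresponding optimal policy yields
$$
c_0\,\Phi(u)\le\nu(W)\le HC\,\mu(\psi).\tag{2}
$$

We next bound $\mu(\psi)$. Consider window $k$, and number its steps $t=0,\dots,m-1$. Let
$$
U_k=\min\Big\{1,\sum_tu(z_t)\Big\},\qquad \bar U_k=\mathbb E[U_k\mid\mathcal I_{k-1}].
$$
Let $\sigma$ now be the first $t$ with $\sum_{s\le t}u(z_s)\ge1$, and set $\sigma=m$ if there is none. Before this time,
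$$
\sum_{t<\sigma}\psi(z_t)\le U_k .
$$
Whatever action is taken, $\psi(z_t)\le W(x_t)-PW(z_t)+h$. The sum from $\sigma$ onward therefore telescopes in expectation:
$$
\mathbb E\Big[\sum_{t=\sigma}^{m-1}\psi(z_t)\,\Big|\,\mathcal I_{k-1}\Big]\le(1+hm)\,\mathbb P(\sigma<m\mid\mathcal I_{k-1})\le3\bar U_k .
$$
Consequently $n\,\mu(\psi)\le4\sum_k\bar U_k$.

Finally, $U_k\in[0,1]$ implies $\mathbb E[e^{-U_k}\mid\mathcal I_{k-1}]\le e^{-c_0\bar U_k}$. By (1), with probability at least $1-e^{-\ell}$,
$$
c_0\sum_k\bar U_k\le\sum_kU_k+\ell\le\sum_iu(z_i)+\ell .
$$
Insert these bounds into (2), and use $H\le m$ and $4/c_0^2<11$. ∎

### B.2 Proof of Theorem 2

The claim is trivial if $\ell>K$, so assume $\ell\le K$. Put $N(Q)=\sum_i|g_Q(z_i)|$.

Apply Lemma 6 to all pairs $(Q,w)$, and Theorem 1(ii) to all the functions $u=\min\{1,|g_Q|\}$. The total failure probability is at most $3|\mathcal Q||\mathcal W|e^{-\ell}=\alpha$. We work on the complementary event.

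Let $Q^\circ$ attain the minimum that defines $\varepsilon_{\mathcal Q}$. Then
$$
\max_wS(\hat Q,w)\le\max_wS(Q^\circ,w)\le1.4\,K\varepsilon_{\mathcal Q}+11\sqrt{K\ell}.
$$
On the other hand, the best weight for $\hat Q$ in the definition of $\varepsilon_{\mathcal W}$ gives
$$
\max_wS(\hat Q,w)\ge0.6\,N(\hat Q)-K\varepsilon_{\mathcal W}-11\sqrt{K\ell}.
$$
Therefore
$$
N(\hat Q)\le37\sqrt{K\ell}+3K(\varepsilon_{\mathcal Q}+\varepsilon_{\mathcal W}).
$$
Truncating a function at one does not change $\Phi$. Theorem 1 now gives
$$
J^*-J(\hat\pi)\le\frac{44\,C}{K}\big(N(\hat Q)+\ell\big),\tag{3}
$$
and the result follows from $\ell\le\sqrt{K\ell}$. ∎

### B.3 Proof of Theorem 3

Again assume $\ell\le K$. Here $|\delta_i(Q)|\le1$ and $|g_Q|\le1$, and all weights are bounded by $1/4$.

**Step 1: the true candidate has a small loss.** Since $g_{Q^*}=0$, each factor $1+w(z_i)\delta_i(Q^*)$ has conditional mean one. By (1), each logarithmic statistic of $Q^*$ is at most $\ell$, except with probability $e^{-\ell}$.

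We also apply Lemma 6 to all pairs $(Q,\operatorname{sgn}(G-Q))$. On the resulting event,
$$
L(\hat Q)\le L(Q^*)\le121\,\ell .\tag{4}
$$

**Step 2: the sign test.** By Assumption 2, $\operatorname{sgn}g_{\hat Q}$ is among the tests applied to $\hat Q$. Lemma 6 and (4) give $0.6\,N(\hat Q)\le22\sqrt{K\ell}$. Hence, by (3),
$$
J^*-J(\hat\pi)\le2000\,C\sqrt{\ell/K}.
$$

**Step 3: the logarithmic test.** Fix $Q\in\mathcal Q$ and $v\in\{1,v_Q\}\cap\mathcal V$, so that $v\ge v_Q$. Write $g=g_Q$, and set
$$
w=\frac{g}{4(v+|g|)}\in\mathcal W_Q,\qquad u=4wg=\frac{g^2}{v+|g|}\le|g| .
$$
We have $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Also, the conditional second moment of $\delta_i(Q)$ is at most $v+|g|$. Thus
$$
\mathbb E\big[(1+w\delta_i)^{-1}\mid\text{past},z_i\big]\le1-wg+2w^2(v+|g|)=1-u/8\le e^{-u/8}.
$$
By (1), except with probability $e^{-\ell}$,
$$
\tfrac18\sum_iu(z_i)\le L(Q)+\ell .
$$
We impose this inequality and Theorem 1(ii) for all such pairs $(Q,v)$. For $Q=\hat Q$, they combine with (4) to give
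$$
\Phi(u)\le11\cdot977\,C\ell/K .\tag{5}
$$

The failure probabilities of all the events used so far add up to at most
$$
\big(|\mathcal G||\mathcal V|+2|\mathcal Q||\mathcal G|+5|\mathcal Q|\big)e^{-\ell}\le\alpha .
$$
From now on, $Q=\hat Q$.

**Step 4: the choice $v=1$.** In this case $g^2\le2u$. The Cauchy–Schwarz inequality and $\tau\ge1$ give
$$
\min\Big\{1,\sum_{t<\tau}|g(z_t)|\Big\}\le\Big(2\tau\min\Big\{1,\sum_{t<\tau}u(z_t)\Big\}\Big)^{1/2}.
$$
Since $\mathbb E\tau=H$, we obtain $\Phi(|g|)\le\sqrt{2H\Phi(u)}$. Theorem 1(i) and (5) yield
$$
J^*-J(\hat\pi)\le600\sqrt{CH\ell/K}.
$$
Together with Step 2, this proves the first assertion.

**Step 5: the choice $v=v_Q$.** Fix a policy, and let $\sigma$ be the first $t$ with $\sum_{s\le t}|g(z_s)|\ge1$. Write $\sum'$ for the sum over all $t$ with $t<\tau$ and $t\le\sigma$. Then
$$
\min\Big\{1,\sum_{t<\tau}|g|\Big\}\le{\sum}'|g|\le2,\qquad {\sum}'u\le2\min\Big\{1,\sum_{t<\tau}u\Big\}.
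$$

Put $\varphi_t=(1-V_Q(x_t))^21_{t<\tau}$. Taking expectations in Lemma 5 shows that, on $\{t<\tau\}$,
$$
v_Q(z_t)\le\mathbb E[\varphi_{t+1}\mid\text{past},z_t]-\varphi_t+3h+2|g(z_t)| .
$$
The additional $h$ accounts for termination. Telescoping gives
$$
\mathbb E^\pi{\sum}'v_Q\le1+3h\,\mathbb E\tau+4=8 .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E^\pi{\sum}'|g|\le\Big(\mathbb E^\pi{\sum}'u\Big)^{1/2}\Big(\mathbb E^\pi{\sum}'(v_Q+|g|)\Big)^{1/2}\le\sqrt{20\,\Phi(u)} .
$$
Theorem 1(i) and (5) now yield $J^*-J(\hat\pi)\le2000\sqrt{C\ell/K}$. ∎

### B.4 Proof of Theorem 4

We prove part (a) in five steps and then give the changes needed for (b) and (c). In all three parts, set
$$
\epsilon=\min\Big\{\frac18,\ 10^{-5}\sqrt{C\Gamma d/K}\Big\}.
$$

**Step 1: the environments.** Let
$$
\kappa=\min\Big\{\frac18,\frac{C}{512H}\Big\},\qquad \eta=\frac\kappa4,\qquad b=\frac{256\,\kappa H}{C}.
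$$
Then $\kappa\ge h$, $b\le1/2$ and $\kappa H\ge\min\{C,H\}/512$. For the *levels* $j=0,1,\dots$, define
$$
c_j=2-2^{-j},\qquad e_j=1-\frac{c_j}{c_{j+1}}\ge2^{-j-2},\qquad p_j=\tfrac34\,4^{-j}.
$$

Let $Y$ be a finite set of labels whose size is even and at least $800n^2$. An environment is specified by a vector $\theta\in\{-1,1\}^d$ and a partition of $Y$ into two halves. We call the two halves *quiet* and *noisy*.

The states are:

- starting states $s_1,\dots,s_d$, on which $\nu$ is uniform;
- two absorbing states $\oplus$ and $\ominus$;
- interior states $(i,j,y)$, with $1\le i\le d$, $j\ge0$ and $y\in Y$.

The reward is $h$ at $\oplus$, zero at $\ominus$, and $h/2$ elsewhere. The actions are $0$ and $1$. Every new label below is drawn uniformly from the indicated set.

At $s_i$, action $1$ leads to $\oplus$ or $\ominus$ with equal probabilities. Action $0$ leads to level $j$ of copy $i$ with probability $p_j$, with a quiet label.

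At $(i,j,y)$, action $1$ leads to $\ominus$ with probability $\kappa$. Otherwise it keeps $(i,j)$ and draws a new label from all of $Y$.

At $(i,j,y)$, action $0$ has the following outcomes. Here $\chi=1$ if $y$ is noisy, and $\chi=0$ if $y$ is quiet.

| Next state | Probability |
|---|---|
| $\oplus$ | $h(\tfrac12+\theta_i\epsilon c_j)+\chi\eta e_j/2$ |
| $\ominus$ | $h(\tfrac12-\theta_i\epsilon c_j)+\chi\eta e_j/2$ |
| $(i,j+1)$ with a quiet label | $\chi\eta(1-e_j)$ |
| $(i,j)$ with a quiet label | $1-h-\chi\eta$ |

**Step 2: realizability and completeness.** Put $\epsilon_1=\beta\epsilon/(1+\beta)$. For $\vartheta\in\{-1,1\}^d$, define
$$
V_\vartheta(\oplus)=1,\qquad V_\vartheta(\ominus)=0,\qquad V_\vartheta(i,j,y)=\tfrac12+\vartheta_i\epsilon_1c_j\in[\tfrac38,\tfrac58].
$$
Because $(1-e_j)c_{j+1}=c_j$, in environment $\theta$ we have
$$
PV_\vartheta\big((i,j,y),0\big)=\tfrac12+h\theta_i\epsilon c_j+\beta\vartheta_i\epsilon_1c_j\tag{6}
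$$
for quiet and noisy labels alike.

Since $\beta(h\epsilon+\beta\epsilon_1)=\epsilon_1$, the backup of $V_\theta$ under action $0$ equals $V_\theta$ at every interior state. Under action $1$, the backup minus $V_\theta$ is
$$
h(\tfrac12-V_\theta)-\beta\kappa V_\theta\le\tfrac18h-\tfrac38\beta\kappa<0 .
$$
Hence $V_\theta$ is the optimal value outside the starting states, which are never revisited.

The optimal action-value function $Q_\theta$ is therefore independent of the partition. By (6), so is the backup of every $Q_\vartheta$ in every environment $\theta$. Let $\mathcal Q=\{Q_\vartheta\}$, and let $\mathcal G$ consist of these at most $4^d$ backups. Assumption 2 holds.

At the starting states,
$$
Q_\theta(s_i,0)-Q_\theta(s_i,1)=\theta_i\beta\epsilon_1\sum_jp_jc_j .\tag{7}
$$
Since $\beta\ge7/8$, choosing the wrong action at $s_i$ costs at least $\epsilon/3$.

**Step 3: coverage.** Each window starts from $\nu$. The behavior takes action $0$ at the starting state with probability $b$. At interior states it repeats the pattern $1,1,0$. At absorbing states it acts uniformly at random.

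First consider any strategy, even one that knows the partition. Condition on its entering copy $i$, and let $\rho_j$ be the probability that it ever visits level $j$.

Each use of action $1$ at level $j$ causes absorption with probability $\kappa$. The expected number of such uses is thus at most $\rho_j/\kappa$. Only these uses can produce a noisy label, and each does so with probability at most $1/2$. Each visit to a noisy label raises the level with probability at most $\eta$. Therefore $\rho_0=p_0$ and
$$
\rho_{j+1}\le p_{j+1}+\frac{\eta}{2\kappa}\rho_j\le p_{j+1}+\frac{\rho_j}{8}.
$$
By induction, $\rho_j\le2p_j$. At each transition, any given label is drawn with conditional probability at most $2/|Y|$. It follows that
$$
d^\pi\big((i,j,y),a\big)\le\frac{4p_j}{d\,|Y|}.
$$

Now consider the behavior, and let $n_0=\lfloor1/(8\kappa)\rfloor\ge1/(16\kappa)$. A window contains $n_0$ full patterns, since $1+3n_0\le1+3H/8\le m$.

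One pattern leaves the current level with probability at most $2\kappa+h+\eta\le4\kappa$. The behavior therefore stays at its entry level for all $n_0$ patterns with probability at least $1/2$. The second and third states of a pattern have labels uniform on $Y$, and they receive actions $1$ and $0$ respectively. Using $m\le2H$, we obtain for both actions
$$
\mu\big((i,j,y),a\big)\ge\frac{n_0}{m}\cdot\frac{b\,p_j}{2d\,|Y|}\ge\frac{b\,p_j}{64\,\kappa H\,d\,|Y|}=\frac{4p_j}{C\,d\,|Y|}.
$$

At the starting states, $d^\pi(s_i,a)\le h/d$ and $\mu(s_i,a)\ge bh/(2d)$, while $2/b\le C$. Each absorbing state–action pair has $\mu$-mass at least $(m-1)/(8m)\ge1/16$. Assumption 1 holds.

**Step 4: the information in the data.** Choose the partition uniformly at random. By Lemma 7, the observed labels can be replaced by independent uniform labels at a total variation cost of at most $0.01$. It then suffices to study the law $\mathsf P_\theta$ of the data with the labels deleted.

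At interior states, the behavior takes action $0$ only immediately after action $1$. Given the past without labels, the current label is then noisy with probability exactly $1/2$. The probabilities of moving to $\oplus$ and $\ominus$ are consequently
$$
\frac h2+\frac{\eta e_j}4\pm h\theta_i\epsilon c_j .
$$
No other transition probability depends on $\theta$.

Let $\theta'$ differ from $\theta$ only in coordinate $i$. By the bound $\mathrm{KL}\le\chi^2$, one such step at level $j$ of copy $i$ contributes at most
$$
\frac{2\,(2h\epsilon c_j)^2}{\eta e_j/4}\le\frac{128\,h^2\epsilon^2}{\eta\,e_j}\tag{8}
$$
to the divergence.

By Step 3, the expected number of these steps in a window is at most $2bp_j/(d\kappa)$. Since $\sum_jp_j2^j=3/2$, the chain rule gives
$$
\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le\frac{6144\,K\,b\,h^2\epsilon^2}{d\,\kappa^2}\le\frac{10^9\,K\epsilon^2}{d\,C\min\{C,H\}}\le0.1 .
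$$

**Step 5: testing each coordinate.** By Pinsker's inequality, the laws of the full data under $\theta$ and $\theta'$, averaged over partitions, are at total variation distance less than $1/3$.

Draw $\theta$ uniformly. For each $i$, any learner then chooses the wrong action at $s_i$ with probability at least $1/3$. By (7), its expected loss, averaged over the family, is at least $\epsilon/9$. This proves (a).

**Part (b).** Use the same construction and behavior with $\eta=0$. Steps 2 and 3 remain valid. The variances $v_{Q_\vartheta}$ now do not depend on the partition, so they can be collected in a class $\mathcal V$ of size at most $4^d+1$.

The probabilities of moving to $\oplus$ and $\ominus$ under action $0$ are at least $h/4$. Hence (8) is replaced by $128h\epsilon^2$. The expected number of informative steps in copy $i$ is at most $b/(d\kappa)$ per window. Therefore
$$
\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le\frac{2^{15}K\epsilon^2}{Cd}\le0.1,
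$$
and Step 5 applies.

**Part (c).** Use the construction with $\kappa=1$, $\eta=1/4$, $p_0=1$, and $p_j=0$ for $j>0$. Step 2 remains valid. No policy can now reach a noisy label or a positive level.

Let $\mu$ spread its mass uniformly within each of three groups:

- mass $4/C$ on the state–action pairs at level $0$, including the noisy ones;
- mass $4/C$ on the pairs at starting states;
- the remaining mass on the absorbing pairs.

We have $d^\pi((i,0,y),a)\le2/(d|Y|)$ and $d^\pi(s_i,a)\le1/d$. Hence $d^\pi\le C\mu$.

A transition is informative about $\theta_i$ with probability $2/(Cd)$. In that case its label is noisy with probability $1/2$. Using (8) with $e_0=1/3$, and $n\le2KH$, we get
$$
\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})\le\frac{3072\,n\,h^2\epsilon^2}{Cd}\le\frac{6144\,K\epsilon^2}{CHd}\le0.1 .
$$
Lemma 7 and Step 5 apply as before. ∎

## Appendix C. Technical Lemmas

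The first lemma bounds the conditional variance of one step by the increment of a bounded function. It holds for every action.

**Lemma 5.** *Let $Q$ be a candidate, and put $\varphi(y)=(1-y)^2$. For one transition from $z=(x,a)$, let $Z=R+\beta V_Q(x')$. Then, almost surely,*
$$
\varphi(Z)-\mathbb E[\varphi(Z)\mid z]+v_Q(z)\le\varphi(V_Q(x'))-\varphi(V_Q(x))+2h+2|g_Q(z)| .
$$

*Proof.* The variable $Z$ lies in $[0,1]$, where $\varphi$ is decreasing and $2$-Lipschitz. Since $Z\ge V_Q(x')-h$,
$$
\varphi(Z)\le\varphi(V_Q(x'))+2h .
$$
Since $\mathbb E[Z\mid z]=Q(z)+g_Q(z)\le V_Q(x)+|g_Q(z)|$,
$$
\mathbb E[\varphi(Z)\mid z]-v_Q(z)=\varphi\big(\mathbb E[Z\mid z]\big)\ge\varphi(V_Q(x))-2|g_Q(z)| .
$$
Subtract the second inequality from the first. ∎

**Lemma 6.** *Fix a candidate $Q$, a weight $w$ with $|w|\le1$, and $0<\ell\le K$. With probability at least $1-2e^{-\ell}$,*
$$
\Big|S(Q,w)-\sum_iw(z_i)g_Q(z_i)\Big|\le0.4\sum_i|g_Q(z_i)|+11\sqrt{K\ell}.
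$$

*Proof.* Let $\lambda=\frac1{10}\sqrt{\ell/K}$, and put $Z_i=R_i+\beta V_Q(x_i')$. Let $\mathbb E_i$ denote expectation given $z_i$ and the past, and let $\xi_i=Z_i-\mathbb E_iZ_i$. The quantity to be bounded is $|\sum_iw(z_i)\xi_i|$. Define
$$
\zeta_i=\lambda w(z_i)\xi_i-2\lambda^2\big(\varphi(Z_i)-\mathbb E_i\varphi(Z_i)\big).
$$
This is a centered function of $Z_i$ with Lipschitz constant at most $\lambda+4\lambda^2\le1.4\lambda$. Hence $|\zeta_i|\le1$ and $\mathbb E_i\zeta_i^2\le2\lambda^2v_Q(z_i)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$
\mathbb E_i\exp\big(\zeta_i-2\lambda^2v_Q(z_i)\big)\le1 .
$$
By (1) and Lemma 5, with probability at least $1-e^{-\ell}$,
$$
\sum_iw(z_i)\xi_i\le\frac\ell\lambda+2\lambda\sum_i\Big[\varphi(V_Q(x_i'))-\varphi(V_Q(x_i))+2h+2|g_Q(z_i)|\Big].
$$
Within each window, the increments of $\varphi(V_Q)$ telescope to at most $1$, and $2hm\le4$. The right-hand side is therefore at most
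$$
\frac\ell\lambda+10\lambda K+4\lambda\sum_i|g_Q(z_i)|\le11\sqrt{K\ell}+0.4\sum_i|g_Q(z_i)| .
$$
The same argument with $-w$ gives the other direction. ∎

**Lemma 7.** *In Appendix B.4, fix $\theta$ and choose the partition uniformly at random. The law of the data is within total variation distance $8n^2/|Y|$ of the law in which every label draw is replaced by an independent uniform element of $Y$.*

*Proof.* First generate the data while recording only whether each label is quiet or noisy. The law of this record does not depend on the partition. Condition on the record, and then draw the at most $2n$ labels independently from their prescribed halves.

The probability that two labels coincide is at most $\binom{2n}2\cdot2/|Y|\le4n^2/|Y|$. After averaging over partitions, the joint law of the labels is invariant under permutations of $Y$. Conditionally on being distinct, they therefore form a uniform tuple of distinct elements.

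Independent uniform labels have the same conditional law and obey the same bound on coincidences. The triangle inequality gives the claim. ∎
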